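# Model-free controlled variable selection under an unknown elliptical design

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct variable selection procedures whose false discovery rate (FDR) is at most $\alpha$ in finite samples, for every centred elliptical design with a positive density and every conditional law of the response. We then determine, up to logarithmic factors, how many observations any such procedure needs.

Consider a fixed regression on $k$ variables, embedded in a normal scale mixture design of growing dimension $p$. Suppose that no active variable is nearly collinear with the other covariates, and that the response is discrete or has a conditional density. The best worst-case probability of exact recovery then has three phases. It is asymptotically at most $\alpha$ when $n\ll p$, tends to $\min\{1,\alpha k/b\}$ when $p\ll n\ll p^2/\log^3p$, and tends to one when $n\gg p^2\log p$. Here $b$ is the size of the largest group of active variables that affect the response only through a Mahalanobis norm.

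In the middle phase, no valid conditional independence test has nontrivial worst-case power for a variable in such a group. Yet all these variables can be discovered with FDR control once $k\ge b/\alpha$. If at most $s<p-b$ variables are known to be active, order $s\log(ep/s)$ observations suffice, without a coverage or sure screening condition. The upper bounds use exhaustive search. A polynomial-time procedure comes arbitrarily close to the middle value when $n\gg p\log^2p$.

## 1 Introduction

Let $Y$ be a real response and $X=(X_1,\ldots,X_p)^\top$ a vector of covariates. Model-free variable selection seeks the active set
$$\mathcal A=\{j:\ Y\text{ is not conditionally independent of }X_j\text{ given }X_{-j}\}$$
while leaving the conditional law of $Y$ arbitrary. Something must then be assumed about $X$, because otherwise conditional independence cannot be tested (Shah and Peters, 2020).

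Model-X knockoffs (Candès et al., 2018) assume that the law of $X$ is known, and they control the FDR in finite samples. Barber, Candès and Samworth (2020) bound the inflation caused by estimating that law. Huang and Janson (2020) keep exact control in certain parametric families, including normal designs with unknown covariance when $n>2p$. For a single hypothesis, Hore et al. (2025) obtain finite-sample validity under a monotonicity constraint.

Sufficient dimension reduction (Li, 1991) assumes much less about $X$. Its linearity condition is usually justified by supposing that $X$ is elliptical, with neither the scatter matrix nor the generator specified. Han, Guo and Zou (2022) brought FDR control into this setting. They regress transformations of $Y$ on $X$ in two halves of the data and threshold the products of the coefficients, following Du et al. (2023). Guo et al. (2024) give an asymptotic method based on decorrelated scores.

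These guarantees fall short of the Model-X guarantee. The finite-sample bound of Han, Guo and Zou contains an unknown term measuring asymmetry and dependence. Their asymptotic result needs sure screening, moment conditions, weak dependence and many strong signals. Some such restriction is needed for thresholds of this type (Zhang, 2026). Their reduction to least squares also uses a coverage condition, which fails for even links.

This paper asks whether ellipticity alone yields the Model-X guarantee, and at what sample size. Our contributions are as follows.

1. We obtain finite-sample FDR control over all centred elliptical designs with a positive density, with no condition on moments, eigenvalues, dependence or the link.
2. For fixed signals in normal scale mixture designs (Assumption 2), we recover the whole active set without a coverage condition.
3. For such signals and a dominated response (Assumption 3), we prove lower bounds that match up to logarithms. Without a sparsity bound, not knowing the generator can raise the required sample size from order $p$ to order $p^2$.
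4. Between these two orders, we find the exact limit of the recovery probability. It shows that hypotheses which cannot be tested one at a time can still be rejected together with FDR control.

Several ingredients have precedents. Confidence sets based on half-spaces are due to Beran and Millar (1986). Choosing the simplest law in such a set follows Donoho (1988), and bounding false discoveries by test inversion is in the spirit of Goeman and Solari (2011). Our least favourable designs are radial analogues of the periodic perturbations of the normal law in Bruna et al. (2021). Their analysis resembles the smoothing argument of Micciancio and Regev (2007). The order $p^2$ also appears in fitting an ellipsoid to random points (Bandeira et al., 2024).

Section 2 formulates the problem and Section 3 presents the procedures. Section 4 states the theory, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

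**Notations.** We write $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The coordinate vectors are $e_j$, and $\mathbb R^B=\operatorname{span}\{e_j:j\in B\}$. The condition number of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ is $\operatorname{cond}(\Sigma',\Sigma)$. For a class $\mathcal H$ of sets, $\|P-Q\|_{\mathcal H}=\sup_{H\in\mathcal H}|P(H)-Q(H)|$. We write $a\ll a'$ for $a/a'\to0$, and set $\min\{1,a/0\}=1$. Constants $c,C$ may change between occurrences.

## 2 Problem and model formulation

We observe $n$ independent copies of $(X,Y)$, with empirical law $P_n$. As in Han, Guo and Zou (2022), the covariates are centred.

**Assumption 1 (Elliptical design).** We have $p\ge3$, and $X$ has density $\psi(x^\top\Sigma^{-1}x)$ for some positive definite $\Sigma$ and some everywhere positive function $\psi$.

Both $\Sigma$ and $\psi$ are unknown. Positivity of the density implies that the law of $Y$ given $X$ depends only on $X_{\mathcal A}$.

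Let $\mathcal E_p(s)$ be the set of laws $Q$ of $(X,Y)$ that satisfy Assumption 1 and have $|\mathcal A(Q)|\le s$. The choice $s=p$ imposes no sparsity, as in the Model-X framework. A possibly randomized selection $\widehat{\mathcal A}$ is *valid over* $\mathcal E_p(s)$ if
$$\sup_{Q\in\mathcal E_p(s)}\mathbb E_Q\frac{|\widehat{\mathcal A}\setminus\mathcal A(Q)|}{|\widehat{\mathcal A}|\vee1}\le\alpha .$$
The fraction is the false discovery proportion (FDP), and $\alpha\in(0,1)$ is fixed.

Ellipticity turns inactivity into a symmetry. Give $\mathbb R^p$ the inner product $x^\top\Sigma^{-1}x'$. For $j\ne l$, let $R_{jl}(\Sigma)$ rotate the oriented plane $\operatorname{span}(e_j,e_l)$ by one radian and fix its orthogonal complement. Let $R_{jj}(\Sigma)$ be the orthogonal reflection sending $e_j$ to $-e_j$. In both cases
$$R_{jl}(\Sigma)=I+V(O-I)V^\top\Sigma^{-1}.\tag{1}$$
Here the columns of $V$ form an oriented orthonormal basis of $\mathbb R^{\{j,l\}}$, and $O$ is the planar rotation or $-1$. Rescaling $\Sigma$ does not change this map.

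The map preserves the law of $X$ and alters only coordinates $j$ and $l$. Therefore
$$j,l\notin\mathcal A\quad\Longrightarrow\quad (R_{jl}(\Sigma)X,\,Y)\overset d=(X,Y).\tag{2}$$

## 3 Variable selection via FDR control

Let $\mathcal H(r)$ consist of the sets $\{(x,y):w^\top x\le t,\ y\le y_0\}$, where $w$ has at most $r$ nonzero entries and $y_0\le\infty$. Its Vapnik–Chervonenkis (VC) dimension is at most $Cr\log(ep/r)$.

For a class $\mathcal H$ of VC dimension $v$, put
$$\epsilon(\mathcal H,\delta)=C_0\sqrt{\{v+\log(1/\delta)\}/n}.$$
For a universal constant $C_0$, under every law $Q$ we have $\|P_n-Q\|_{\mathcal H}\le\epsilon(\mathcal H,\delta)$ with probability at least $1-\delta$ (Devroye and Lugosi, 2001, Chapters 2–4). Throughout, $0<\delta<\alpha$.

### 3.1 Low-dimensional procedure

Suppose $n>p$. Let $\widehat\Sigma$ be Tyler's (1987) estimator, which solves
$$\widehat\Sigma=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\widehat\Sigma^{-1}X_i},$$
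where $X_i$ now denotes the $i$th observation. Almost surely it exists and is unique up to scale (Kent and Tyler, 1988). It is linearly equivariant and ignores the lengths of the $X_i$. Hence the law of $\operatorname{cond}(\widehat\Sigma,\Sigma)$ depends only on $(n,p)$. Denote its $(1-\delta/2)$-quantile by $1+\eta_n$, and set
$$L=2\epsilon(\mathcal H(p),\delta/2)+C_1\eta_n,$$
with the universal constant $C_1$ of Lemma A.1.

**Algorithm 1 (Counting symmetric partners).**

- **Step 1 (Initialization).** Choose an integer $K\le p$ and compute $\widehat\Sigma$.
- **Step 2 (Pairwise statistics).** For all $j,l$, including $j=l$, compute
$$W_{jl}=\max_{H\in\mathcal H(K)}\Big|\frac1n\sum_{i=1}^n\Big[\mathbb I\{(X_i,Y_i)\in H\}-\mathbb I\{(R_{jl}(\widehat\Sigma)X_i,Y_i)\in H\}\Big]\Big|.$$
- **Step 3 (Ranking).** Put $d_j=\#\{l:W_{jl}\le L\}$ and $\mathcal S=\{j:d_j\le p/2\}$. Let $\widehat{\rm FDP}=\max_{j\in\mathcal S}d_j/|\mathcal S|$, or zero if $\mathcal S$ is empty.
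- **Step 4 (Reporting).** Report $\mathcal S$ with probability $\min\{1,(\alpha-\delta)/\widehat{\rm FDP}\}$. Otherwise report the empty set.

By (2), an inactive variable has every inactive variable as a partner. So if $\mathcal S$ contains an inactive variable $j$, there are at most $d_j$ inactive variables in total. This bounds the FDP without deciding any single hypothesis. Given $\widehat\Sigma$, the algorithm takes $(np)^{O(K)}$ operations. The choice of $K$ affects only its power.

### 3.2 High-dimensional procedure

The second procedure applies to every $n$, $p$ and $s$. It is an exhaustive search.

**Algorithm 2 (Inverting a confidence set).**

- **Step 1 (Confidence set).** Choose a VC class $\mathcal H$ and form $\mathcal Q=\{Q\in\mathcal E_p(s):\|P_n-Q\|_{\mathcal H}\le\epsilon(\mathcal H,\delta)\}$. If $\mathcal Q$ is empty, report the empty set.
- **Step 2 (Candidate).** Let $\mathcal S$ be a smallest set among $\{\mathcal A(Q):Q\in\mathcal Q\}$, breaking ties in a fixed order.
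- **Step 3 (Bounding).** Put $\widehat{\rm FDP}=\max_{Q\in\mathcal Q}|\mathcal S\setminus\mathcal A(Q)|/(|\mathcal S|\vee1)$.
- **Step 4 (Reporting).** Proceed as in Step 4 of Algorithm 1.

The events involved are built from projections of Borel sets, so they are universally measurable.

We use two classes. The *linear class* is $\mathcal H(\min\{p,2s+1\})$. The *quadratic class* $\mathcal H^*$ consists of the sets
$$\{(x,y):w^\top x\le t,\ q(x)\in I,\ y\le y_0\},$$
where $w\in\mathbb R^p$, $q$ is a polynomial of degree at most two, and $I$ is a union of at most $p^2$ closed intervals.

Membership in a set of $\mathcal H^*$ is decided by the signs of $O(p^2)$ affine functions of $O(p^2)$ parameters. Thus $N$ points admit at most $(CNp^2)^{Cp^2}$ labellings, and the VC dimension is $O(p^2\log p)$.

## 4 Theoretical results

Validity needs nothing beyond Assumption 1.

**Theorem 4.1 (Finite-sample FDR control).** Algorithm 1 is valid over $\mathcal E_p(p)$ for all $n>p$ and all $K$. Algorithm 2 is valid over $\mathcal E_p(s)$ for all $n$ and $s$, with either class.

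To study power, we fix a regression and let the number of inactive covariates grow.

**Assumption 2 (Signals).** Fix an integer $k\ge1$, a positive definite $k\times k$ matrix $\Sigma_0$, the law of a positive random variable $\tau$, and a constant $\kappa\ge\max_j(\Sigma_0^{-1})_{jj}$. Fix a conditional law $F(\cdot\mid x)$, $x\in\mathbb R^k$, for which all $k$ coordinates are active. The class $\mathcal P_p$ consists of all laws of the form
$$X=\tau G,\qquad G\sim N(0,\Sigma)\text{ independent of }\tau,\qquad Y\mid(\tau,G)\sim F(\cdot\mid X_{\mathcal A}),$$
where $|\mathcal A|=k$, $\Sigma_{\mathcal A\mathcal A}=\Sigma_0$ and $\max_{j\in\mathcal A}(\Sigma^{-1})_{jj}\le\kappa$.

**Assumption 3 (Dominated response).** The laws $F(\cdot\mid x)$ have densities with respect to a common $\sigma$-finite measure.

**Remark 1.** Assumption 2 covers normal, Student and Cauchy designs. The bound $\kappa$ says that no active variable is nearly a linear combination of the other covariates. The link is otherwise arbitrary. Assumption 3 is used only in the lower bounds.

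Call a nonempty set $B\subseteq\mathcal A$ *radial* if $F(\cdot\mid x)$ is almost everywhere a function of
$$(x_{\mathcal A\setminus B},\ x^\top\Sigma_0^{-1}x).$$
When $\Sigma_0=I$, the singleton $\{j\}$ is radial exactly when the link is even in $x_j$. Let $b$ be the largest size of a radial set, with $b=0$ if there is none. Put $b_s=b$ if $s\ge p-b$, and $b_s=0$ otherwise.

In the results below, $k\le s\le p$, $p>2k$, and limits are taken as $p\to\infty$.

**Theorem 4.2 (Exact recovery).** Suppose Assumption 2 holds.

(a) If $K\ge k$, $\delta$ is fixed and $n\gg p\log^2p$, then for all large $p$ Algorithm 1 satisfies
$$\inf_{P\in\mathcal P_p}P(\widehat{\mathcal A}=\mathcal A)\ge(1-\delta)\min\{1,(\alpha-\delta)k/b\}.$$

(b) There is a constant $C$, depending only on the objects fixed in Assumption 2, with the following property. If $n\ge C\{s\log(ep/s)+\log(1/\delta)\}$, then Algorithm 2 with the linear class satisfies
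$$\inf_{P\in\mathcal P_p}P(\widehat{\mathcal A}=\mathcal A)\ge(1-\delta)\min\{1,(\alpha-\delta)k/b_s\}.$$

(c) If $n\gg p^2\log p$ and $\delta=\alpha/n$, then Algorithm 2 with the quadratic class satisfies $\inf_{P\in\mathcal P_p}P(\widehat{\mathcal A}=\mathcal A)\to1$.

The next theorem shows that the factor $\alpha k/b$ and the order $p^2$ are unavoidable.

**Theorem 4.3 (Lower bounds).** Suppose Assumptions 2 and 3 hold, and take $\mathcal A=\{1,\ldots,k\}$. Let $\widehat{\mathcal A}$ be any sequence of procedures valid over $\mathcal E_p(s)$. Each of the following bounds holds at some $P\in\mathcal P_p$ with $\Sigma=\operatorname{diag}(\Sigma_0,\Sigma_1)$, where the eigenvalues of $\Sigma_1$ lie in $[1/2,2]$.

(a) If $n\ll s$, then $P(\widehat{\mathcal A}=\mathcal A)\le\alpha+o(1)$.

(b) If $b_s\ge1$ and $n\ll p^2/\log^3p$, then $P(\widehat{\mathcal A}=\mathcal A)\le\alpha k/b+o(1)$.

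(c) Suppose $j$ belongs to a radial set and $n\ll p^2/\log^3p$. Any test of the hypothesis $j\notin\mathcal A$ with level $\alpha$ over $\mathcal E_p(p)$ has power at most $\alpha+o(1)$.

Define
$$\Psi(n,p,s)=\sup_{\widehat{\mathcal A}\text{ valid over }\mathcal E_p(s)}\ \inf_{P\in\mathcal P_p}P(\widehat{\mathcal A}=\mathcal A).$$
Taking $\delta=\alpha/n$ in Theorem 4.2(b) and combining the three theorems gives the main conclusion.

**Corollary 4.4 (Three phases).** Under Assumptions 2 and 3,
$$\begin{aligned}
\limsup\Psi(n,p,p)&\le\alpha&&\text{if } n\ll p,\\
\lim\Psi(n,p,p)&=\min\{1,\alpha k/b\}&&\text{if } p\ll n\ll p^2/\log^3p,\\
\lim\Psi(n,p,p)&=1&&\text{if } n\gg p^2\log p.
\end{aligned}$$
If $s<p-b$, then $\limsup\Psi(n,p,s)\le\alpha$ for $n\ll s$, and $\Psi(n,p,s)\to1$ for $n\gg s\log(ep/s)$.

**Remark 2.** Suppose $1\le b\le\alpha k$ and $n$ lies in the middle phase. The Benjamini–Hochberg procedure selects a variable only if its $p$-value is at most $\alpha$. By Theorem 4.3(c), its worst-case recovery probability is at most $\alpha+o(1)$ for every choice of valid $p$-values. Algorithm 2 recovers $\mathcal A$ with probability tending to one.

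For $b=1$, the requirement $k\ge1/\alpha$ is the one created by the "$1+$" in the knockoff+ threshold of Barber and Candès (2015). Here it binds every procedure.

**Remark 3.** The middle phase is caused by the unknown generator. If $\tau\equiv1$ and validity is required only over normal designs, then $n\gg p$ suffices for every $b$. This is shown at the end of the proof of Theorem 4.2.

## 5 Examples

Take $\Sigma_0=I$, $\alpha=0.2$ and an independent standard normal error $\varepsilon$. The table gives the limit of $\Psi(n,p,p)$ in the middle phase, as computed from Corollary 4.4.

| Model | $b$ | Limit |
|---|---|---|
| $Y=(X_1+X_2)^2+\varepsilon$ | $0$ | $1$ |
| $Y=\sum_{j\le k}jX_j^2+\varepsilon$ | $1$ | $\min\{1,k/5\}$ |
| $Y=\sum_{j\le k}X_j^2+\varepsilon$ | $k$ | $0.2$ |

All three links are even. When $X$ has second moments, the population least squares coefficients of every bounded transformation of $Y$ therefore vanish. Methods based on those coefficients see no signal.

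In the second model, five quadratic effects can be recovered from $n\gg p$ observations, whereas four need nearly $p^2$. In all three models, a known bound $s\le p/2$ makes $n\gg s\log(ep/s)$ sufficient.

## 6 Discussion

Ellipticity is enough for finite-sample, model-free FDR control. For the signals considered here, not knowing the generator changes the order of the sample size only when there is a radial group, fewer than $b/\alpha$ active variables, and essentially no sparsity bound. The least favourable laws have rapidly oscillating generators, so a smoothness assumption on the generator might also remove this cost.

Several questions remain open. The constants in our thresholds are conservative, and we have not studied numerical performance. The power theory treats fixed signals, and the centre of the design is known. There is a logarithmic gap around $p^2$. Finally, we do not know whether the third phase can be attained in polynomial time. The resemblance to the continuous learning-with-errors problem of Bruna et al. (2021) suggests that this may be hard.

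## Appendix

We first prove five lemmas and then the theorems.

**Lemma A.1 (Perturbing the rotation).** Let $X$ be a subvector of a vector satisfying Assumption 1, and let $\Sigma$ be its scatter matrix. Suppose $\operatorname{cond}(\Sigma',\Sigma)\le1+\eta$. Then, for all $j,l,w,t$, the symmetric difference of the events $\{w^\top R_{jl}(\Sigma)X\le t\}$ and $\{w^\top R_{jl}(\Sigma')X\le t\}$ has probability at most $C_1\eta$. The constant $C_1$ is universal.

*Proof.* We may assume that $\eta$ is small and $w\ne0$. After a linear change of variables and rescaling, $\Sigma=I$, $\|\Sigma'^{-1}-I\|\le\eta$ and $|w|=1$. Applying Gram–Schmidt to $V$ in the second inner product changes it by $O(\eta)$. By (1), the unit vector $a=R_{jl}(\Sigma)^\top w$ and the vector $a'=R_{jl}(\Sigma')^\top w$ satisfy $|a-a'|\le C\eta$.

First replace $a$ by $a'/|a'|$. The projection of $X$ onto their span is rotation invariant. On each centred circle, the two half-planes cut arcs of equal length that are displaced by an angle $O(\eta)$. This step therefore costs $O(\eta)$.

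Next replace $t$ by $t/|a'|$. Since $p\ge3$, a unit projection of $X$ has a symmetric unimodal density $f$, so $|x|f(x)\le1/2$. This step costs at most $\frac12\big|\log|a'|\big|=O(\eta)$. $\square$

**Lemma A.2 (Identifying the shape).** Let $P\in\mathcal P_p$ and $Q\in\mathcal E_p(p)$ have scatter matrices $\Sigma$ and $\Sigma_Q$, and let $J\subseteq\{1,\ldots,p\}$. If $\|P-Q\|_{\mathcal H(|J|)}\le\epsilon\le\epsilon_0$, then
$$\operatorname{cond}((\Sigma_Q)_{JJ},\Sigma_{JJ})\le1+C_2\epsilon.$$
The constants $\epsilon_0$ and $C_2$ depend only on the law of $\tau$.

*Proof.* Let $w\in\mathbb R^J$ satisfy $w^\top\Sigma w=1$. Under $P$, $w^\top X$ has the law of $\tau N(0,1)$, whose density is bounded below near its upper quartile $q_0>0$. Its upper quartile under $Q$ is therefore $q_0+O(\epsilon)$. By ellipticity, this quartile equals $(w^\top\Sigma_Qw)^{1/2}$ times a number that does not depend on $w$. $\square$

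For a random vector $X'$ defined jointly with $(X,Y)$, put
$$\operatorname{def}(X')=\sup_{w\in\mathbb R^k,\ t,\ y}\big|\Pr(w^\top X'_{\mathcal A}\le t,\,Y\le y)-\Pr(w^\top X_{\mathcal A}\le t,\,Y\le y)\big|.$$

**Lemma A.3 (Rigidity).** Under Assumption 2, there is $\Delta>0$ such that the following hold for all $p\ge k$, $P\in\mathcal P_p$ and $j\in\mathcal A$.

(i) For every $l$, we have $\operatorname{def}(R_{jl}(\Sigma)X)\ge\Delta$ unless $\{j,l\}$ is a radial subset of $\mathcal A$.

(ii) Let $G'$ be obtained by redrawing $G_j$ from its conditional law given $G_{-j}$. Then $\operatorname{def}(\tau G')\ge\Delta$.

*Proof.* **Reduction to a compact family.** Put $M=\{j,l\}$ and $r=|M|$, taking $l=j$ in (ii). With $V$ from (1), the vector $Z=V^\top\Sigma^{-1}G$ is standard normal in $\mathbb R^r$. It is independent of $G^\circ=G_{\mathcal A}-V_{\mathcal A}Z$, where $V_{\mathcal A}$ consists of the rows of $V$ in $\mathcal A$. The original and transformed active coordinates are
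$$X_{\mathcal A}=\tau(G^\circ+V_{\mathcal A}Z),\qquad X'_{\mathcal A}=\tau(G^\circ+V_{\mathcal A}Z').$$
Here $Z'=OZ$ in (i), and $Z'$ is an independent copy of $Z$ in (ii). In both cases $X'_{\mathcal A}\overset d=X_{\mathcal A}$.

The rows of $V_{\mathcal A}$ outside $M\cap\mathcal A$ vanish, and $V_{\mathcal A}V_{\mathcal A}^\top\preceq\Sigma_0$. Also $V_MV_M^\top=\{(\Sigma^{-1})_{MM}\}^{-1}$, so the block of $V_{\mathcal A}V_{\mathcal A}^\top$ indexed by $M\cap\mathcal A$ is at least $I/(2\kappa)$. These constraints define a compact set of matrices, each with range $\mathbb R^{M\cap\mathcal A}$. There are finitely many choices of $(j,M\cap\mathcal A,r)$.

The defect is a function of $V_{\mathcal A}$, and it is lower semicontinuous. Indeed, we may realize $Z$ as
$$V_{\mathcal A}^\top\Sigma_0^{-1}G_{\mathcal A}+(I-V_{\mathcal A}^\top\Sigma_0^{-1}V_{\mathcal A})^{1/2}Z'',$$
with $Z''$ an independent standard normal vector. Then $X'_{\mathcal A}$ is continuous in $V_{\mathcal A}$ and gives no mass to hyperplanes, so each probability in the defect is continuous. It remains to show that the defect vanishes nowhere on the compact set, apart from the stated exception.

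**Consequences of a zero defect.** Suppose the defect is zero, and put $F_y(x)=F((-\infty,y]\mid x)$. By the Cramér–Wold theorem, $(X'_{\mathcal A},Y)\overset d=(X_{\mathcal A},Y)$. Hence
$$\mathbb EF_y(X'_{\mathcal A})F_y(X_{\mathcal A})=\mathbb EF_y(X'_{\mathcal A})\mathbb I(Y\le y)=\mathbb EF_y(X_{\mathcal A})^2.$$
Since the two vectors have the same law, $F_y(X'_{\mathcal A})=F_y(X_{\mathcal A})$ almost surely.

Let $\mathcal L$ be the range of $\Sigma_0-V_{\mathcal A}V_{\mathcal A}^\top$. The vector $\tau(G^\circ,Z)$ has a positive density on $\mathcal L\times\mathbb R^r$. The linear map $\Gamma(c,\zeta)=c+V_{\mathcal A}\zeta$ sends this space onto $\mathbb R^k$. Put $\varphi_y=F_y\circ\Gamma$. All invariances below hold almost everywhere.

In (ii), $\tau(G^\circ,Z,Z')$ also has a positive density, so $\varphi_y$ does not depend on $\zeta$. Then no $F_y$ depends on $x_j$, contradicting $j\in\mathcal A$.

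In (i), $\varphi_y$ is invariant under $\zeta\mapsto O\zeta$, and hence under the closed group generated by $O$. This group is $SO(2)$ if $r=2$ and $\{\pm1\}$ if $r=1$. Thus $\varphi_y$ depends only on $(c,|\zeta|)$. There are two cases.

*$\Gamma$ is injective.* Then $V_{\mathcal A}$ has rank $r$, so $M\subseteq\mathcal A$ and $\mathcal L$ is a complement of $\mathbb R^M$. For $x=\Gamma(c,\zeta)$, the vector $c$ is determined by $x_{\mathcal A\setminus M}$. Moreover, $x^\top\Sigma_0^{-1}x$ equals $|\zeta|^2$ plus a function of $c$. Hence $M$ is radial.

*$\Gamma$ is not injective.* Its kernel contains some $(c_0,\zeta_0)$ with $\zeta_0\ne0$, and $\varphi_y$ is invariant under translations in this direction. By rotation invariance, the same holds in the direction $(c_0,\zeta)$ whenever $|\zeta|=|\zeta_0|$. Differences of these directions span $\{0\}\times\mathbb R^r$. So $\varphi_y$ does not depend on $\zeta$, which again contradicts $j\in\mathcal A$. $\square$

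**Lemma A.4 (Merging).** The union of two intersecting radial sets is radial. Consequently, for each $j$, there are at most $b$ indices $l$ for which $\{j,l\}$ is radial.

*Proof.* Use the inner product $x^\top\Sigma_0^{-1}x'$. The isometries that leave every $F_y$ invariant form a closed group. Let $B\ne B'$ be radial sets that intersect, and let $v$ be a unit vector in $\mathbb R^{B\cap B'}$.

The Lie algebra of the group contains the infinitesimal rotation $v\wedge x$ for every $x$ in $\mathbb R^B$ or $\mathbb R^{B'}$. By linearity, it does so for every $x\in\mathbb R^{B\cup B'}$. For $x,x'\perp v$ we have $[v\wedge x,v\wedge x']=\pm x\wedge x'$. The group therefore contains all rotations of $\mathbb R^{B\cup B'}$. These act transitively on its spheres, so $B\cup B'$ is radial. $\square$

We write $W_m(\nu,S)$ for the Wishart law in dimension $m$ with $\nu$ degrees of freedom and mean $\nu S$.

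**Lemma A.5 (Equidistribution).** Let $p^{3/2}\le n\ll p^2/\log^3p$, $m=p-k$ and $D=64\log n$. Draw $\Omega\sim W_m(7n,I/(7n))$. Given $\Omega$, draw $g_1,\ldots,g_n$ independently from $N(0,\Omega^{-1})$. Then, in probability,
$$\sup_{\theta\in[1/(2D),1/D]^n}\ \sum_{a\in\mathbb Z^n\setminus\{0\}}\Big|\mathbb E\Big[\exp\Big(2\pi\mathrm i\sum_ia_i\theta_ig_i^\top\Omega g_i\Big)\,\Big|\,g_1,\ldots,g_n\Big]\Big|\longrightarrow0.$$

*Proof.* We use Theorem 5.62 of Vershynin (2012). It states that if an $N\times n$ matrix $A$, with $n\le N$, has independent isotropic columns of norm $\sqrt N$, then
$$\mathbb E\|N^{-1}A^\top A-I\|\le C\sqrt{\frac{\mu\log n}{N}},\qquad \mu=\frac1N\,\mathbb E\max_i\sum_{i'\ne i}\langle A_i,A_{i'}\rangle^2.$$

The vectors $z_i=\Omega^{1/2}g_i$ are independent and standard normal. Let $z_i'$ and $z_i''$ be two disjoint blocks of $m_1=\lfloor m/2\rfloor$ coordinates of $z_i$. Take $N=m_1^2$ and
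$$A_i=m_1\,\frac{z_i'}{|z_i'|}\otimes\frac{z_i''}{|z_i''|}.$$
Inner products of independent uniform unit vectors are sub-Gaussian at scale $m_1^{-1/2}$. Hence $\mu\le Cn\log^2n$, and the bound above tends to zero.

With probability tending to one, we also have $\min_i|z_i'||z_i''|\ge m/4$. Keeping only one off-diagonal block then gives
$$\Big\|\sum_it_iz_iz_i^\top\Big\|_F\ge\frac m8|t|\qquad\text{for all }t\in\mathbb R^n.$$
Again with probability tending to one, the eigenvalues of $\Omega$ lie in $[1/2,2]$ and $\|\sum_iz_iz_i^\top\|\le2n$. On these events,
$$\Big\|\sum_it_ig_ig_i^\top\Big\|_F\ge\frac m{16}|t|\ \text{ for all }t,\qquad S:=\Big(7nI+\sum_ig_ig_i^\top\Big)^{-1}\succeq\frac I{11n}.\tag{A.1}$$
These two properties involve only the $g_i$. Fix $g_1,\ldots,g_n$ satisfying them.

The posterior law of $\Omega$ is $W_m(8n,S)$. Let $M$ be symmetric, and let $\mu_1,\ldots,\mu_m$ be the eigenvalues of $S^{1/2}MS^{1/2}$. The Wishart characteristic function gives
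$$\big|\mathbb E[e^{\mathrm i\operatorname{tr}(M\Omega)}\mid g_1,\ldots,g_n]\big|=\prod_r(1+4\mu_r^2)^{-2n}\le\big(1+4\|S^{1/2}MS^{1/2}\|_F^2\big)^{-2n}.$$
Take $M=2\pi\sum_ia_i\theta_ig_ig_i^\top$. By (A.1), the term indexed by $a$ is at most $(1+\lambda|a|^2/n)^{-2n}$, where $\lambda=cp^2/(nD^2)\gg\log n$.

Let $nU$ have the gamma law with shape $2n$ and unit scale, and put $\Theta(x)=\sum_{a\in\mathbb Z}e^{-xa^2}$. Then
$$\sum_{a\ne0}(1+\lambda|a|^2/n)^{-2n}=\mathbb E\,\Theta(\lambda U)^n-1.$$
On $\{U\ge1/4\}$, we have $\Theta(\lambda U)^n\le(1+3e^{-\lambda/4})^n\to1$.

On $\{U<1/4\}$, we use $\Theta(\lambda U)\le1+\sqrt{\pi/(\lambda U)}\le2U^{-1/2}$. The density of $U$ is at most $2n(e/2)^{2n}x^{2n-1}$. This event therefore contributes at most $\frac43(e^2/16)^n$, which tends to zero. $\square$

### Proof of Theorem 4.1

Let $Q$ be the true law. It suffices to find an event of probability at least $1-\delta$ on which the FDP of $\mathcal S$ is at most $\widehat{\rm FDP}$. Step 4 then gives ${\rm FDR}\le(\alpha-\delta)+\delta$.

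For Algorithm 2, take the event $\{Q\in\mathcal Q\}$.

For Algorithm 1, take the event on which $\|P_n-Q\|_{\mathcal H(p)}\le\epsilon(\mathcal H(p),\delta/2)$ and $\operatorname{cond}(\widehat\Sigma,\Sigma)\le1+\eta_n$. The preimage of a set in $\mathcal H(K)$ under a linear map of $x$ belongs to $\mathcal H(p)$. Lemma A.1 therefore gives, for all $j,l$,
$$\Big|W_{jl}-\sup_{H\in\mathcal H(K)}\big|Q(H)-Q\{(R_{jl}(\Sigma)X,Y)\in H\}\big|\Big|\le L.\tag{A.2}$$
By (2), $W_{jl}\le L$ whenever $j$ and $l$ are inactive. So every inactive $j$ has $d_j\ge|\mathcal A^c|$. If $\mathcal S$ contains such a $j$, then $|\mathcal S\setminus\mathcal A|\le d_j\le|\mathcal S|\,\widehat{\rm FDP}$. Otherwise the FDP is zero. $\square$

### Proof of Theorem 4.2

Work on the events used in the preceding proof, with true law $P\in\mathcal P_p$.

**Part (a).** Franks and Moitra (2020) show that Tyler's estimator has relative operator-norm error at most $\eta$, with probability tending to one, when $n\ge C\eta^{-2}p\log^2p$. Thus $\eta_n\to0$, and $2L<\Delta$ for large $p$.

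Let $j\in\mathcal A$. By (A.2) and Lemma A.3(i), $W_{jl}>L$ unless $\{j,l\}$ is radial. Lemma A.4 gives $d_j\le b<p/2$. Every inactive $j$ has $d_j\ge p-k>p/2$. Hence $\mathcal S=\mathcal A$ and $\widehat{\rm FDP}\le b/k$.

**Part (b).** Write $\epsilon=\epsilon(\mathcal H,\delta)$. For a large enough $C$, we have $2\epsilon\le\epsilon_0$ and $(4+2C_1C_2)\epsilon<\Delta$. Every $Q\in\mathcal Q$ satisfies $\|P-Q\|_{\mathcal H}\le2\epsilon$.

Suppose $Q\in\mathcal Q$ and $j\in\mathcal A\setminus\mathcal A(Q)$. Take any $l\notin\mathcal A(Q)$, and put $J=\mathcal A\cup\mathcal A(Q)\cup\{l\}$. Then $|J|\le\min\{p,2s+1\}$.

Under $Q$, the law of $(X_J,Y)$ is invariant under $R_{jl}((\Sigma_Q)_{JJ})$. Under $P$, this map therefore has defect at most $4\epsilon$. By Lemmas A.1 and A.2, the map $R_{jl}(\Sigma_{JJ})$ has defect less than $\Delta$. The marginal law of $(X_J,Y)$ under $P$ lies in $\mathcal P_{|J|}$, because deleting covariates cannot increase the diagonal entries of the inverse scatter matrix. Lemma A.3(i) shows that $\{j,l\}$ is radial.

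By Lemma A.4, each $Q\in\mathcal Q$ thus satisfies either $\mathcal A\subseteq\mathcal A(Q)$ or $1\le|\mathcal A(Q)^c|\le b$. In the second case, $s\ge|\mathcal A(Q)|\ge p-b>k$. Since $P\in\mathcal Q$, we conclude that $\mathcal S=\mathcal A$ and $\widehat{\rm FDP}\le b_s/k$.

**Part (c).** Here $\epsilon(\mathcal H^*,\delta)\to0$. It is enough to rule out sequences $P\in\mathcal P_p$ and $Q\in\mathcal E_p(p)$ with $\|P-Q\|_{\mathcal H^*}\to0$ and some $j\in\mathcal A\setminus\mathcal A(Q)$. For large $p$, this gives $\mathcal S=\mathcal A$ and $\widehat{\rm FDP}=0$.

Suppose such sequences exist. By Lemma A.2, we can scale $\Sigma_Q$ so that $\|\Sigma^{-1/2}\Sigma_Q\Sigma^{-1/2}-I\|\to0$. Complete the square as
$$X^\top\Sigma_Q^{-1}X=u+z^2,\qquad z=\{X_j-m_Q(X_{-j})\}/\sigma_Q,$$
where $m_Q$ is linear and $u$ is a quadratic form in $X_{-j}$. Put $\Lambda=\log(u+z^2)$ and $T=\Lambda-\log u$.

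Under $Q$, the ratio $z^2/(u+z^2)$ has the ${\rm Beta}(1/2,(p-1)/2)$ law and is independent of $\Lambda$. Thus $T$ is independent of $\Lambda$ and has the decreasing density
$$f(t)\propto(1-e^{-t})^{-1/2}e^{-(p-1)t/2},\qquad t>0.$$
Moreover, $pT$ converges in law to $\chi_1^2$, and $\mathbb E_QT\le\mathbb E_Q(z^2/u)=1/(p-3)$.

*Step 1: under $Q$, $T$ is nearly independent of $u$.* Let $\lambda$ be the density of $\Lambda$ under $P$. Shifting $\Lambda$ by $t$ amounts to multiplying $G$ by $e^{t/2}$. Pinsker's inequality gives
$$\|\lambda(\cdot+t)-\lambda\|_1\le C\sqrt p\,|t|.\tag{A.3}$$

Under $P$, the variable $\Lambda-\log p$ is tight. Fix $\gamma>0$ and divide $[\log p-\sqrt p,\ \log p+\sqrt p]$ into $O(p^{3/2})$ cells of length at most $\gamma/p$. For large $p$, the event that $\Lambda$ lies in any given union of cells belongs to $\mathcal H^*$. We can therefore couple the laws of $\Lambda$ under $P$ and $Q$ so that the two values differ by at most $\gamma/p$ with probability $1-o(1)$.

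For $a\ge0$, let $f_a=f\,\mathbb I_{(a,\infty)}$. Since $f$ is decreasing, $\|f_a(\cdot+t)-f_a\|_1\le2Q(T\le|t|)$. The sub-density of $\log u$ on $\{T>a\}$ under $Q$ is $q_a(x)=\mathbb E_Qf_a(\Lambda-x)$. The coupling gives, uniformly in $a$,
$$\Big\|q_a-\int f_a(t)\lambda(\cdot+t)\,dt\Big\|_1\le2Q(T\le\gamma/p)+o(1).$$
By (A.3), the integral is within $C\sqrt p\,\mathbb E_QT=o(1)$ of $Q(T>a)\lambda$ in $L^1$.

Let $p\to\infty$ and then $\gamma\to0$. Comparing a general $a$ with $a=0$, we obtain
$$\sup_a\mathbb E_Q\big|Q(T>a\mid u)-Q(T>a)\big|=\sup_a\|q_a-Q(T>a)q_0\|_1\to0.$$
By monotonicity in $a$ and a finite grid of quantiles, the convergence also holds with the supremum inside the expectation.

*Step 2: redrawing $X_j$.* Since $j\notin\mathcal A(Q)$, the law of $z$ given $(X_{-j},Y)$ is symmetric and depends only on $u$. The variable $z\sqrt{(p-1)/u}$ has the Student $t_{p-1}$ law, and its square is $(p-1)(e^T-1)$. Let $X^*$ be $X$ with its $j$th coordinate replaced by
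$$m_Q(X_{-j})+\sigma_Q\sqrt{u/(p-1)}\;t^*,$$
where $t^*\sim t_{p-1}$ is independent of everything else. Given $(X_{-j},Y)$, a set in $\mathcal H(p)$ is either trivial or a half-line in $X_j$. Step 1 therefore implies
$$\sup_{H\in\mathcal H(p)}\big|Q\{(X^*,Y)\in H\}-Q(H)\big|\to0.\tag{A.4}$$

*Step 3: transfer to $P$.* Given $t^*$, the event $\{(X^*,Y)\in H\}$ has the form $\{\ell(X)+c\sqrt u\le0,\ Y\le y_0\}$ with $\ell$ affine. Split it according to the sign of $\ell$ and square the inequality. Up to null sets, it is a disjoint union of at most two sets of $\mathcal H^*$. Hence (A.4) also holds with $(X,Y)$ drawn from $P$, so $\operatorname{def}(X^*)\to0$ under $P$.

Define $m_P$ and $\sigma_P$ from $\Sigma$ in the same way. We have $\sigma_Q/\sigma_P\to1$. Under $P$, both $m_Q(X_{-j})-m_P(X_{-j})$ and $u/(p-1)-\tau^2$ tend to zero in probability. Coupling $t^*$ with a standard normal variable gives $X^*_{\mathcal A}-\tau G'_{\mathcal A}\to0$ in probability, with $G'$ as in Lemma A.3(ii).

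All standardized projections of $\tau G'_{\mathcal A}$ share one continuous distribution function. It follows that $\operatorname{def}(\tau G')\to0$, contradicting Lemma A.3(ii). $\square$

To justify Remark 3, run Algorithm 2 over normal designs with the class $\mathcal H(p)$ and $\delta=\alpha/n$. The proof of Lemma A.2 now also identifies the scale of $\Sigma_Q$. Define $X^*$ using $m_Q+\sigma_QN(0,1)$. Then (A.4) holds exactly, and the events in Step 3 belong to $\mathcal H(p)$. The same contradiction follows when $n\gg p$.

### Proof of Theorem 4.3

By Assumption 3, $x\mapsto F(\cdot\mid x)$ is a bounded measurable map into a separable $L^1$ space. Lusin's theorem and continuity of translations in measure apply to such maps.

**Part (a).** We hide the signal in directions of very small variance, a device similar to one in Kong and Valiant (2018). Let $P$ have $\Sigma=\operatorname{diag}(\Sigma_0,I)$. Choose $J\subseteq\mathcal A^c$ of size $m=\min\{s,p-k\}$, so that $n\ll m$.

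Fix an $m\times k$ matrix $V$ with orthonormal columns and $\epsilon\in(0,1)$. Take independent vectors $G^{(1)},G^{(2)}\sim N(0,\Sigma_0)$ and $Z\sim N(0,I_m)$. Define
$$G_{\mathcal A}=\sqrt{1-\epsilon^2}\,G^{(1)}+\epsilon G^{(2)},\qquad G_J=(I-VV^\top)Z+\epsilon VG^{(1)}.$$
Let the other coordinates of $G$ be independent standard normal variables. Put $X=\tau G$ and draw $Y$ from $F(\cdot\mid\tau G^{(1)})$.

Since $\tau G^{(1)}=V^\top X_J/\epsilon$, this law belongs to $\mathcal E_p(s)$ and its active set lies in $J$. Under it, a valid procedure reports $\{1,\ldots,k\}$ with probability at most $\alpha$.

Now draw $V$ uniformly, once for the whole sample, and condition on all variables other than $V$, $Z$ and $G_J$. The $n\times m$ data matrix of $G_J$ is invariant under right multiplication by orthogonal matrices, as it is under $P$. In both cases its law is determined by that of its Gram matrix.

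In the mixture, the Gram matrix has law $W_n(m-k,I)$ shifted by a term of order $\epsilon^2$. Under $P$, it has law $W_n(m,I)$. As $\epsilon\to0$, the shift becomes negligible in total variation. By Lusin's theorem, the law of $(\tau,G_{\mathcal A},Y)$ also converges in total variation to its law under $P$.

By Bartlett's decomposition, the Kullback–Leibler divergence between the two Wishart laws is
$$\sum_{i=1}^n{\rm KL}\big(\chi^2_{m-k-i+1}\,\|\,\chi^2_{m-i+1}\big)=O(nk^2/m)\to0.$$
Pinsker's inequality completes the proof of (a).

**Parts (b) and (c).** A procedure can ignore observations, so we may assume $n\ge p^{3/2}$. Let $B$ be a radial set, of size $b$ in (b) and containing $j$ in (c). Use $m$, $D$ and the prior on $\Omega$ from Lemma A.5. Let $P_\Omega\in\mathcal P_p$ have $\Sigma=\operatorname{diag}(\Sigma_0,\Omega^{-1})$, and regard it as a law of $(\tau,G,Y)$.

*Step 1: a design concentrated on thin shells.* Put
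$$\xi=G^\top\Sigma^{-1}G,\qquad h(\tau)=D\,2^{\lceil\log_2\tau^2\rceil},\qquad\theta(\tau)=\frac{\tau^2}{h(\tau)}\in\Big(\frac1{2D},\frac1D\Big].$$
Write $\theta(\tau)\xi=N+\phi$, with $N$ an integer and $\phi\in(-1/2,1/2]$. Thus $X^\top\Sigma^{-1}X=h(\tau)(N+\phi)$.

Given $(\tau,G_{\mathcal A})$, the variable $\xi$ is a shifted $\chi_m^2$. By its Fourier series, the conditional density of $\phi$ differs from one by at most
$$\epsilon_p=\sum_{a\in\mathbb Z\setminus\{0\}}(1+4\pi^2a^2/D^2)^{-m/4}=o(1/n).$$

For $\omega\in(0,1)$, let $\rho(x)=\sum_{a\in\mathbb Z}\omega^{|a|}e^{2\pi\mathrm iax}$ be the Poisson kernel. It is positive, has integral one over a period, and concentrates at the integers as $\omega\uparrow1$. Define
$$\frac{d\widetilde Q_\Omega}{dP_\Omega}=\frac{\rho(\phi)}{c(\tau)},\qquad c(\tau)=\mathbb E_{P_\Omega}\{\rho(\phi)\mid\tau\}\in[1-\epsilon_p,1+\epsilon_p].$$
Under $\widetilde Q_\Omega$, the design satisfies Assumption 1 and the link is still $F$.

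*Step 2: the shells cannot be detected.* Mix the $n$-fold products of $P_\Omega$ and of $\widetilde Q_\Omega$ over the prior. The likelihood ratio of the second mixture to the first is
$$\prod_ic(\tau_i)^{-1}\cdot\mathbb E\Big[\prod_i\rho(\theta(\tau_i)\xi_i)\,\Big|\,(\tau_i,G_i,Y_i)_{i\le n}\Big].$$
The expectation is over the posterior of $\Omega$ in the first mixture. This posterior depends only on the vectors $g_i=G_{i,\mathcal A^c}$.

Expand the product in its absolutely convergent Fourier series. The constant term is one and all coefficients are at most one. Also, $\xi_i-g_i^\top\Omega g_i$ does not involve $\Omega$. By Lemma A.5, the likelihood ratio tends to one in probability, uniformly in $\omega$. The total variation distance between the mixtures therefore tends to zero, uniformly in $\omega$.

*Step 3: the variables in $B$ can be made inactive.* Write $X^\top\Sigma^{-1}X=u+v$, where
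$$u=X_{B^c}^\top(\Sigma_{B^cB^c})^{-1}X_{B^c}.$$
Then $v$ is a function of $X_{\mathcal A}$, and $v/\tau^2\sim\chi^2_{|B|}$ under $P_\Omega$. Because $B$ is radial, we can write $F(\cdot\mid X_{\mathcal A})=\bar F(\cdot\mid X_{\mathcal A\setminus B},v)$, with $\bar F$ dominated and defined for every real $v$.

We reconstruct $v$ from $u$. Put $h_-(u)=D\,2^{\lfloor\log_2\{u/(2p)\}\rfloor}$. Let $\hat v\in[0,h_-(u))$ be the number for which $u+\hat v$ is a multiple of $h_-(u)$. Let $Q_\Omega$ have the design of $\widetilde Q_\Omega$ and the link $\bar F(\cdot\mid X_{\mathcal A\setminus B},\hat v)$. This link depends only on $X_{B^c}$. Hence
$$Q_\Omega\in\mathcal E_p(p-|B|),\qquad B\cap\mathcal A(Q_\Omega)=\emptyset.$$

To compare $Q_\Omega$ with $\widetilde Q_\Omega$, consider the event
$$3p/4\le\xi\le2p,\qquad v\le D\tau^2/16,\qquad h(\tau)|\phi|<v.\tag{A.5}$$
On this event, $p\tau^2/2\le u\le2p\tau^2$ for large $p$. Hence $D\tau^2/8<h_-(u)\le h(\tau)$, and $h(\tau)/h_-(u)$ is an integer because it is a power of two. Also,
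$$u+v-h(\tau)\phi=h(\tau)N,\qquad 0<v-h(\tau)\phi<2v<h_-(u).$$
It follows that $\hat v=v-h(\tau)\phi$ on (A.5).

We next bound the probability under $\widetilde Q_\Omega$ that (A.5) fails. The function $x\mapsto\rho(\theta(\tau)x)$ has mean one and period less than $2D$, and the $\chi_p^2$ density is monotone in each tail. Summing over periods, the first condition fails with probability at most
$$2\Pr(\chi_p^2<3p/4+2D)+2\Pr(\chi_p^2>2p-2D)=o(1/n).$$

By Step 1, the law of $(\tau,G_{\mathcal A},\phi)$ under $\widetilde Q_\Omega$ is at most twice a product law. In that product, $(\tau,G_{\mathcal A})$ has its original distribution and $\phi$ has density $\rho$. The second condition therefore fails with probability at most $2\Pr(\chi^2_{|B|}>4\log n)=o(1/n)$. For fixed $p$, the probability that the third condition fails tends to zero as $\omega\uparrow1$.

Under the same product law, $(X_{\mathcal A\setminus B},v)$ has a density given $\tau$. Continuity of translations and dominated convergence give, for fixed $p$,
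$$\mathbb E\big\|\bar F(\cdot\mid X_{\mathcal A\setminus B},v-h(\tau)\phi)-\bar F(\cdot\mid X_{\mathcal A\setminus B},v)\big\|_1\to0\qquad\text{as }\omega\uparrow1.$$
None of these bounds depends on $\Omega$. We can thus choose $\omega=\omega_p$ so that the laws of $(X,Y)$ under $Q_\Omega$ and $\widetilde Q_\Omega$ are within $o(1/n)$ in total variation, uniformly in $\Omega$.

*Step 4: conclusion.* By Steps 2 and 3, the prior mixtures of the sampling laws under $P_\Omega$ and $Q_\Omega$ are within $o(1)$ in total variation.

In (b), $Q_\Omega\in\mathcal E_p(s)$, and reporting $\{1,\ldots,k\}$ has FDP at least $b/k$ under $Q_\Omega$. A valid procedure makes this report with probability at most $\alpha k/b$. In (c), $Q_\Omega$ satisfies the null hypothesis, so the test rejects with probability at most $\alpha$.

The same bounds hold for the prior average under $P_\Omega$, up to $o(1)$. The eigenvalues of $\Omega$ lie in $[1/2,2]$ with prior probability tending to one. Hence each bound holds for some $\Omega$ with eigenvalues in that range. $\square$
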